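\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{When Does Stopped Brownian Motion Reveal\\ an Atomic Stopping Distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Brownian motion is stopped at one of finitely many given positive dates. We ask what the law of the stopped position determines about the law of the stopping time, with no independence assumption. An algorithm which repeatedly reflects the last date in the previous one gives the complete answer whenever it terminates. It terminates for rational dates, for any three dates, and for almost every choice of dates. The remaining configurations come from Rauzy gaskets and are left open. For three dates $t_1<t_2<t_3$ with incommensurable gaps, a non-constant stopping time can embed a Gaussian law exactly when $t_3\le t_1+t_2$. Under strict inequality we find a sharp threshold for a Diophantine exponent of the gaps. Below it, the attainable variances fill a neighborhood of $t_2$. Above it, those near $t_2$ form an uncountable set of Hausdorff dimension zero. We apply the results to model-free pricing with finitely many volatility scenarios.
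\end{abstract}

\section{Introduction}

We study an inverse problem for a Brownian motion $W$ and a stopping time $\tau$ with values in a finite set $S=\{t_1<\cdots<t_r\}\subset(0,\infty)$. Bayraktar and Miller \cite{BM} prescribe the law of such a time and maximize $\E[f(W_\tau)]$. In their financial application, the law of $\tau$ is an outlook on realized variance, and the law of $W_\tau$ encodes European option prices. Their problem has since been extended to general laws, path-dependent payoffs and multiple stopping (e.g.\ \cite{BEES,Kallblad,DengHuang}). We go in the opposite direction: knowing $S$ and the law of $W_\tau$, can one recover the law of $\tau$?

If $\tau$ is independent of $W$, this is a Laplace inversion (see \cite{FrizGatheral} for its use in finance). For general stopping times recovery fails, because the Skorokhod embedding problem has many solutions \cite{Obloj}, and one looks for bounds instead (e.g.\ \cite{CoxWang}). The closest earlier results known to us concern Gaussian targets. Tortrat \cite{Tortrat} studied the identity $\E[e^{\alpha X-\alpha^2Y/2}]=1$, which also underlies our computations. Answering a question of his, de Meyer, Roynette, Vallois and Yor \cite{DRVY} constructed a bounded non-constant $\tau$ with $W_\tau$ Gaussian. Kleptsyn and Kurtzmann \cite{KK} found one which is a function of $W_\tau$. We know of no earlier criterion in terms of a prescribed set of dates.

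The answer depends on both the size and the arithmetic of the dates. The law of $W_\tau$ always determines that of $\tau$ when $S=\{10,20,31\}$, but not when $S=\{10,19,31\}$. Our first main result describes all functions $g$ for which $\E[g(\tau)]$ is determined, provided that a simple reflection algorithm terminates on $S$. This covers every $S$ with $r\le3$, every rational $S$, and Lebesgue-almost every $S$. Our second main result concerns three dates with incommensurable gaps and $t_3<t_1+t_2$. It locates the exact exponential rate of rational approximation to the ratio of the gaps beyond which the embeddable Gaussian variances no longer fill a neighborhood of $t_2$.

The proofs use several classical ideas. The uniqueness argument follows the proof of Hardy's uncertainty principle \cite{Hardy}. On the distances $t_r-t_k$, our reflection is the fully subtractive algorithm, familiar from extensions of the Fine--Wilf theorem to several periods \cite{FineWilf,TZ} and from the study of the Rauzy gasket \cite{AS,DHS}. We also use the standard way in which an irrational rotation produces a natural boundary. The new points are the reduction of the stopping problem to this algorithm, and a construction of stopping rules from heat kernels at complex times which reaches the Diophantine threshold.

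Section~\ref{S:main} contains the main results, Theorems~\ref{T:ident} and~\ref{T:gauss}. Section~\ref{S:app} gives the application to volatility outlooks and some examples. Three analytic lemmas are proved in Appendices~\ref{A:hardy}--\ref{A:construct}.

\section{Main Results}\label{S:main}

\subsection{Problem formulation}

Let $W$ be a standard Brownian motion started at zero, with its augmented natural filtration. Fix $r\geq2$ and $0=t_0<t_1<\cdots<t_r$. Let $\cT(S)$ be the set of stopping times with values in $S=\{t_1,\ldots,t_r\}$. We write $\varphi_t$ for the density of $N(0,t)$ and $P_tm:=\varphi_t*m$. We will often use
\begin{equation}\label{E:dom}
\varphi_s\le (t/s)^{1/2}\varphi_t,\qquad 0<s\le t.
\end{equation}

\begin{defn}
A function $g:S\to\mathbb R$ is \emph{revealed} if $\E[g(\tau)]=\E[g(\tau')]$ for all $\tau,\tau'\in\cT(S)$ such that $W_\tau$ and $W_{\tau'}$ have the same law. The set $S$ is \emph{identifying} if every $g$ is revealed.
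\end{defn}

Affine functions are always revealed, since $\E[\tau]=\E[W_\tau^2]$. We want to find all the others.

\subsection{Construction of stopping times with the same stopped law}

For $\tau\in\cT(S)$, define continuation and stopping densities by
\[
c_k(x)\,dx=\mathbb P[\tau>t_k,\ W_{t_k}\in dx],\qquad m_t(x)\,dx=\mathbb P[\tau=t,\ W_t\in dx],
\]
and put $c_0:=\delta_0$.

\begin{lem}\label{L:flow}
Functions $c_1,\ldots,c_r$ are the continuation densities of some $\tau\in\cT(S)$ if and only if, almost everywhere, $c_r=0$ and $0\le c_k\le P_{t_k-t_{k-1}}c_{k-1}$ for each $k$. In that case $m_{t_k}=P_{t_k-t_{k-1}}c_{k-1}-c_k$, and
\begin{equation}\label{E:flow}
0\le m_t\le\varphi_t,\qquad \sum_{t\in S}P_{t_r-t}m_t=\varphi_{t_r}.
\end{equation}
\end{lem}

\begin{proof}
Necessity and the formulas follow from the Markov property. For sufficiency we randomize with Brownian bridges, as in \cite{BM}. Let $U_k$ be a function of the bridge of $W$ over $[t_{k-1},t_k]$ which is uniform on $(0,1)$. The $U_k$ are independent of each other and of $(W_{t_1},\ldots,W_{t_r})$. Stop at the first $t_k$ for which $U_k>(c_k/P_{t_k-t_{k-1}}c_{k-1})(W_{t_k})$, where $0/0:=0$. Induction on $k$ gives the required densities.
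\end{proof}

Necessity holds in any filtration in which $W$ is a Brownian motion. Enlarging the filtration therefore produces no new laws of $(\tau,W_\tau)$.

A \emph{null perturbation} is a family of real functions $(m_t)_{t\in S}$ such that, for some $C$,
\[
|m_t|\le C\varphi_t,\qquad \sum_t m_t=0,\qquad \sum_t P_{t_r-t}m_t=0.
\]

\begin{lem}\label{L:null}
A function $g$ is revealed if and only if $\sum_t g(t)\int m_t=0$ for every null perturbation. If $g$ is not revealed, this is witnessed by a pair $\tau,\tau'$ in which $\tau$ has any prescribed law charging every point of $S$.
\end{lem}

\begin{proof}
If $W_\tau$ and $W_{\tau'}$ have the same law, the difference of their stopping densities is a null perturbation by \eqref{E:flow}. Conversely, take a null perturbation and weights $p_k>0$ with sum one. For small $\delta\geq0$, the functions
\[
c_k:=(p_{k+1}+\cdots+p_r)\varphi_{t_k}-\delta\sum_{j\le k}P_{t_k-t_j}m_{t_j}
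\]
satisfy Lemma~\ref{L:flow}, with stopping densities $p_k\varphi_{t_k}+\delta m_{t_k}$. The stopped law does not depend on $\delta$, while the mean of $g(\tau)$ changes by $\delta\sum_t g(t)\int m_t$.
\end{proof}

We next pass to entire functions. For $|m|\le C\varphi_t$, set
\[
\widehat m(z):=\int\cos(x\sqrt{2z})\,m(x)\,dx,\qquad z\in\mathbb C.
\]
This transform determines the even part of $m$. It satisfies $\widehat\varphi_s=e^{-sz}$ and $\widehat{P_sm}=e^{-sz}\widehat m$. With $\eta:=\Im\sqrt{2z}$, we have $\eta^2=|z|-\Re z$, so
\begin{equation}\label{E:growth}
|\widehat m(z)|\le\int\cosh(\eta x)|m(x)|\,dx\le Ce^{t(|z|-\Re z)/2}.
\end{equation}
The transforms $F_t=\widehat m_t$ of a null perturbation solve
\begin{equation}\label{E:sys}
\sum_{t\in S}F_t(z)=0,\qquad\sum_{t\in S}e^{tz}F_t(z)=0.
\end{equation}

We enclose these transforms between two classes. For $t\geq0$, let $\cH_t$ consist of the entire functions which tend to zero along the positive real axis and satisfy, for some $A,C\geq0$,
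\[
|F(z)|\le C\exp\big(t(\Re z)^-+A(|z|-|\Re z|)\big).
\]
For $t>0$, let $\cL_t$ consist of the functions $\int e^{-sz}\kappa(ds)$, where $\kappa$ is a real signed measure on $(0,t]$ with $\int s^{-1/2}|\kappa|(ds)<\infty$. Such a function is the transform of the even function $\int\varphi_s\,\kappa(ds)$. By \eqref{E:dom}, \eqref{E:growth} and the Riemann--Lebesgue lemma,
\begin{equation}\label{E:sandwich}
\cL_t\subset\{\widehat m : |m|\le C\varphi_t\text{ for some }C\}\subset\cH_t.
\end{equation}
Both classes are vector spaces which increase with $t$. For $d>0$, multiplication by $e^{-dz}$ maps the class of index $t$ into that of index $t+d$. The larger class also allows division.

\begin{lem}[Division]\label{L:hardy}
We have $\cH_0=\{0\}$. If $d>0$, $F$ is entire and $(1-e^{-dz})F\in\cH_t$, then $F\in\cH_{(t-d)^+}$.
\end{lem}

\begin{proof}
See Appendix~\ref{A:hardy}.
\end{proof}

\subsection{Solution via iterated reflection}

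Let $u<v$ be the two largest points of $S$, and put
\[
d:=v-u,\qquad v':=2u-v.
\]
Call $S$ \emph{terminal} if $|S|=2$ or $d\le\min S$. Otherwise, form $S'$ by removing $v$ and, if $v'>0$, inserting $v'$. This step is a \emph{deletion} if $v'\le0$, and a \emph{collision} if $v'\in S$. The \emph{run} of $S$ repeats the step until it reaches a terminal set.

A function $g$ is carried along the run. It keeps its values at the surviving points, and at a new point it is defined by
\begin{equation}\label{E:reflect}
g(v')=2g(u)-g(v).
\end{equation}
Thus the last point of the graph of $g$ is reflected through the previous one. We say that $g$ \emph{passes} a finite run if \eqref{E:reflect} already holds at every collision and $g$ is affine on the terminal set.

\begin{prop}\label{P:term}
The run of $S$ is finite in each of the following cases: $r\le3$; the gaps of $S$ are commensurable; the dates are linearly independent over $\mathbb Q$.
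\end{prop}

\begin{proof}
Consider an infinite run $(S_n)$. After finitely many steps there are no deletions or collisions, and $|S_n|=j\geq3$. The maxima satisfy $v_{n+1}=v_n-d_n$, so $v_n\downarrow\ell\geq0$ and $d_n\to0$. This is impossible if $S\subset t_1+h\Z$ for some $h>0$.

If $\ell>0$, the inserted points $v_{n+1}-d_n$ tend to $\ell$. Then $\inf_n\min S_n>0$, which contradicts $d_n>\min S_n$. Hence $\ell=0$. The quantity
\[
w(S):=\sum_{t\in S}t-2\max S
\]
is unchanged by a step which is neither a deletion nor a collision. Therefore $w(S_n)=0$ for large $n$. A three-point set is terminal exactly when $w\geq0$, so $j\geq4$. Finally, each point of $S_n$ is an integer combination of the $t_k$ with coefficient sum one. Thus $w(S_n)=0$ is an integer relation with coefficient sum $j-2\neq0$.
\end{proof}

\begin{thm}\label{T:ident}
Suppose that the run of $S$ is finite.
\begin{enumerate}
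\item[(i)] A function is revealed if and only if it passes. The space of revealed functions has dimension two plus the number of deletions.
\item[(ii)] The set $S$ is identifying if and only if the run has no collision and ends with two points. In that case, for $\tau\in\cT(S)$, the law of $W_\tau$ determines the joint law of $(\tau,W_\tau)$.
\item[(iii)] If $S$ is identifying, $\tau\in\cT(S)$ and $W_\tau$ is Gaussian, then $\tau$ is constant.
\end{enumerate}
\end{thm}

\begin{proof}
An \emph{$\cH$-solution} on $S$ is a solution $F$ of \eqref{E:sys} with $F_t\in\cH_t$ for each $t$. Define $\cL$-solutions likewise. We extend solutions by zero to larger sets of dates, and write $\langle g,F\rangle:=\sum_t g(t)F_t(0)$.

\medskip\textit{Step 1:} We describe how a solution follows a reflection. When $v'>0$, define a family $\Xi(G)$, supported on $\{v',u,v\}$, by
\[
\Xi(G)_{v'}=G,\qquad \Xi(G)_u=-(1+e^{-dz})G,\qquad \Xi(G)_v=e^{-dz}G.
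\]
It solves \eqref{E:sys}. It is an $\cH$-solution if $G\in\cH_{v'}$ and an $\cL$-solution if $G\in\cL_{v'}$. Moreover,
\begin{equation}\label{E:pair}
\langle g,\Xi(G)\rangle=G(0)\big(g(v')-2g(u)+g(v)\big).
\end{equation}
Now let $F$ be an $\cH$-solution on $S$, and put $G:=e^{dz}F_v$. Eliminating $F_u$ from \eqref{E:sys} gives
\begin{equation}\label{E:elim}
(1-e^{-dz})G=\sum_{t<u}(1-e^{-(u-t)z})F_t\in\cH_u.
\end{equation}
By Lemma~\ref{L:hardy}, $G\in\cH_{(v')^+}$. At a deletion, therefore, $F_v=0$ and $F$ is an $\cH$-solution on $S'$. At any other step, $F-\Xi(G)$ is an $\cH$-solution on $S'$.

\medskip\textit{Step 2:} Suppose that $g$ passes. By \eqref{E:pair}, the operations of Step 1 preserve $\langle g,F\rangle$. On the terminal set this pairing vanishes. Indeed, $g$ is affine there, and \eqref{E:sys} and its derivative at zero give $\sum F_t(0)=\sum tF_t(0)=0$. So $g$ is revealed, by \eqref{E:sandwich} and Lemma~\ref{L:null}.

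\medskip\textit{Step 3:} Suppose that $g$ is revealed. Every $\cL$-solution is the transform of an even null perturbation, so $g$ annihilates all $\cL$-solutions on $S$. This property passes to $S'$. That is clear at a deletion or collision, where $S'\subset S$. At any other step, an $\cL$-solution $F$ on $S'$ gives the $\cL$-solution $F-\Xi(F_{v'})$ on $S$, which has the same pairing with $g$. At a collision, testing against $\Xi(e^{-v'z})$ proves \eqref{E:reflect}.

It remains to consider a terminal set with at least three points. For each of its points $s<u$ we have $d\le s$ and $v-s\le u$. Hence
\[
F_s=\frac{1-e^{-dz}}z,\qquad F_u=-\frac{1-e^{-(v-s)z}}z,\qquad F_v=e^{-dz}\,\frac{1-e^{-(u-s)z}}z
\]
is an $\cL$-solution. Its values at zero are $(v-u,\ s-v,\ u-s)$, so $g$ is affine on $\{s,u,v\}$. As $s$ was arbitrary, $g$ passes.

The affine functions on the terminal set form a space of dimension two. Going backwards, $g(v)$ is free at a deletion and is fixed by \eqref{E:reflect} at every other step. This proves (i). The criterion in (ii) follows, because each deletion and each collision removes one point.

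\medskip\textit{Step 4:} Assume from now on that there is no collision and that the run ends with two points. On two points, \eqref{E:sys} has only the zero solution. Backward induction with Step 1 shows the same for $\cH$-solutions on $S$, since $F-\Xi(G)=0$ and $v'\notin S$ imply $G=0$.

The even part of a null perturbation thus vanishes. If $m_t^o$ is its odd part, then $M_t(x):=\int_{-\infty}^xm^o_t$ is even, and $|M_t(x)|\le C\int_{|x|}^\infty\varphi_t\le C'\varphi_t(x)$. So $(M_t)$ is an even null perturbation, and it vanishes too. This completes (ii).

\medskip\textit{Step 5:} Let $\cE$ be the ring of finite \emph{integer} combinations of the functions $e^{-sz}$, $s\in\mathbb R$. We claim that if $F_t\in\cH_t+\cE$ for all $t$, and both sums in \eqref{E:sys} lie in $\cE$, then every $F_t$ lies in $\cE$.

Reducing exponents into $(0,d]$ shows that $\cE\subset(1-e^{-dz})\cE+\cH_d$. The identity in \eqref{E:elim} now holds modulo $\cE$. So there is $e\in\cE$ with
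\[
(1-e^{-dz})(G-e)\in\cH_{\max(u,d)},
\]
and Lemma~\ref{L:hardy} gives $G-e\in\cH_{(v')^+}$. If $|S|=2$, the sum in \eqref{E:elim} is empty and we may replace $\max(u,d)$ by $d$. Then $G=e$ and the claim follows. In general we use backward induction. At a deletion, $F_v\in\cE$ and we drop it. At any other step, $F-\Xi(G)$ satisfies the hypotheses on $S'$, so its components lie in $\cE$. Its component at $v'$ is $-G$, and the claim follows for $F$.

If $W_\tau$ is Gaussian, it is centered, say $N(0,T)$. The transforms of the stopping densities then satisfy $\sum F_t=e^{-Tz}$ and $\sum e^{tz}F_t=1$. By the claim, each $\mathbb P[\tau=t]=F_t(0)$ is an integer.
\end{proof}

\begin{remark}
By the proof of Proposition~\ref{P:term}, an infinite run eventually consists of at least three positive numbers together with their sum. Each step subtracts from the largest of these numbers the sum of the others. This is the Arnoux--Rauzy algorithm, and the directions on which it runs forever lie in the Rauzy gasket of the corresponding dimension \cite{AS,DHS}. We do not decide identification for these sets.
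\end{remark}

\subsection{Gaussian embeddings with three dates}

Let $r=3$, and write
\[
a:=t_2-t_1,\qquad b:=t_3-t_2,\qquad w:=t_1+t_2-t_3.
\]
Thus $t_1=w+b$ and $t_2=w+a+b$. If $a/b$ is rational, define $h>0$ by $a\Z+b\Z=h\Z$. We study the set of attainable variances
\[
V:=\{T : W_\tau\sim N(0,T)\text{ for some }\tau\in\cT(S)\}\subset[t_1,t_3].
\]
Apply Lemma~\ref{L:flow} with $m=m_{t_1}$ and $c=c_2$. It shows that $t_2+\varepsilon\in V$ if and only if there are $m,c$ with
\begin{gather}
0\le m\le\varphi_{t_1},\qquad 0\le c\le P_a(\varphi_{t_1}-m),\label{E:pos}\\
L(m,c):=(P_b-I)c-(P_a-I)m=\varphi_{t_2+\varepsilon}-\varphi_{t_2}.\label{E:L}
\end{gather}
The transform of \eqref{E:L} is
\begin{equation}\label{E:bezout}
(e^{-bz}-1)\widehat c-(e^{-az}-1)\widehat m=e^{-t_2z}(e^{-\varepsilon z}-1).
\end{equation}

\begin{cor}\label{C:three}
For three dates, the following are equivalent:
\begin{enumerate}
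\item[(a)] either $a/b$ is irrational and $t_3>t_1+t_2$, or $a/b$ is rational and $t_3\geq t_1+t_2+h$;
\item[(b)] $S$ is identifying;
\item[(c)] every $\tau\in\cT(S)$ with $W_\tau$ Gaussian is constant.
\end{enumerate}
\end{cor}

\begin{proof}
Assume (a). While three points remain, the run preserves $w<0$ and the group generated by the gaps. It must therefore end with a deletion or a collision. A collision requires a triple $\{s,s+h,s+2h\}$, and then $w+h=s>0$, contrary to (a). Theorem~\ref{T:ident} gives (b), and also shows that (b) implies (c).

If (a) fails, then $w\geq0$, or $a/b$ is rational and $w+h>0$. Take, respectively,
\[
(m,c)=\delta\Big(\int_0^b\varphi_s\,ds,\ \int_0^a\varphi_s\,ds\Big),\qquad
(m,c)=\delta\Big(\sum_{j=1}^{b/h}\varphi_{w+jh},\ \sum_{j=1}^{a/h}\varphi_{w+jh}\Big).
\]
In both cases $L(m,c)=0$. For small $\delta>0$, \eqref{E:dom} gives $m\le\varphi_{t_1}/2$ and $c\le\varphi_{t_2}/2$, hence \eqref{E:pos}. The resulting time is non-constant and embeds $N(0,t_2)$.
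\end{proof}

If $a/b$ is rational, evaluating \eqref{E:bezout} at $2\pi i/h$ shows that $V\subset t_2+h\Z$, so $V$ is finite. In the irrational case, \eqref{E:bezout} is a small-divisor problem. Let $\|\cdot\|$ be the distance to the nearest integer, and define
\[
\Lambda:=\limsup_{n\to\infty}\frac bn\log\frac1{\|na/b\|}\in[0,\infty].
\]
This exponent is symmetric in $a$ and $b$. Indeed, if $n'$ is the integer nearest to $na/b$, then $\|n'b/a\|\le(b/a)\|na/b\|$ and $n'/a\sim n/b$. It vanishes for almost every ratio $a/b$, and for every irrational algebraic ratio.

\begin{thm}\label{T:gauss}
Suppose that $a/b$ is irrational and $w>0$, and set
\[
\Lambda_*:=\pi\sqrt{w\,\big(w+2\min(a,b)\big)}.
\]
Every neighborhood of $t_2$ contains uncountably many points of $V$. Moreover:
\begin{enumerate}
\item[(i)] If $\Lambda<\Lambda_*$, then $V$ contains a neighborhood of $t_2$.
\item[(ii)] If $\Lambda>\Lambda_*$, then $V\cap J$ has Hausdorff dimension zero for some neighborhood $J$ of $t_2$.
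\end{enumerate}
\end{thm}

The theorem does not decide the critical case $\Lambda=\Lambda_*$, and does not treat $w=0$. The threshold has a geometric meaning. A heat kernel at complex time $s$ is dominated by a multiple of $\varphi_t$ when $s$ lies in the disc with diameter $[0,t]$. The number $\Lambda_*/2\pi$ is the greatest height at which, for both $q=a$ and $q=b$, the disc with diameter $[0,w+q]$ contains a horizontal segment of length $q$. The next two lemmas use this geometry in opposite directions.

\begin{lem}[Obstruction]\label{L:obstruct}
Let $t>q>0$, let $q'/q$ be irrational, and put $z_n:=2\pi in/q$. Suppose that $F$ is entire, $|F(z)|\le Ce^{t(|z|-\Re z)/2}$, and the sequence $(e^{-q'z_n}-1)F(z_n)$, $n\geq1$, is bounded. Then
\[
\limsup_{n\to\infty}\frac qn\log|F(z_n)|\le\pi\sqrt{t^2-q^2}.
\]
\end{lem}

\begin{proof}
See Appendix~\ref{A:obstruct}.
\end{proof}

\begin{lem}[Construction]\label{L:construct}
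Under the assumptions of Theorem~\ref{T:gauss}, fix $0<\lambda<\Lambda_*$ and define
\[
N(\varepsilon):=|\varepsilon|+\sum_{n\geq1}e^{-\lambda n/b}\,\frac{|\sin(\pi n\varepsilon/b)|}{|\sin(\pi na/b)|}.
\]
There is $N_0>0$ such that $t_2+\varepsilon\in V$ whenever $N(\varepsilon)\le N_0$.
\end{lem}

\begin{proof}
See Appendix~\ref{A:construct}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:gauss}]
\textit{Step 1:} If $\Lambda<\Lambda_*$, choose $\lambda$ strictly between them. Then the series $\sum e^{-\lambda n/b}/|\sin(\pi na/b)|$ converges. By dominated convergence, $N(\varepsilon)\to0$ as $\varepsilon\to0$, and Lemma~\ref{L:construct} gives (i).

\medskip\textit{Step 2:} For arbitrary $\Lambda$, fix $\lambda\in(0,\Lambda_*)$. Let $k_j/n_j$ be the continued fraction convergents of $\alpha:=a/b$. The numbers $\varepsilon_j:=n_ja-k_jb$ are nonzero and tend to zero. We have
\[
|\sin(\pi n\varepsilon_j/b)|=|\sin(\pi nn_j\alpha)|\le n\,|\sin(\pi n\alpha)|.
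\]
For $n\geq n_j$ this follows from $|\sin(n_jx)|\le n_j|\sin x|$. For $n<n_j$ it follows from $|\sin(nx)|\le n|\sin x|$ and the best approximation property $\|n_j\alpha\|\le\|n\alpha\|$. Dominated convergence gives $N(\varepsilon_j)\to0$.

Pass to a subsequence for which $|\varepsilon_{j+1}|\le|\varepsilon_j|/3$ and $\sum N(\varepsilon_j)$ is as small as we wish. The sums of the subseries of $\sum\varepsilon_j$ are distinct, and $N$ is countably subadditive. Lemma~\ref{L:construct} thus gives uncountably many points of $V$ in any neighborhood of $t_2$.

\medskip\textit{Step 3:} Let $t_2+\varepsilon\in V$, with corresponding $m,c$. Put $q:=\min(a,b)$ and $q':=\max(a,b)$. Take $F=\widehat m$ if $q=b$, and $F=\widehat c$ if $q=a$. Then $F$ satisfies the growth condition of Lemma~\ref{L:obstruct} with $t=w+q+|\varepsilon|$. For $\widehat m$ this is \eqref{E:growth}. For $\widehat c$, note that $c\geq0$ and $P_bc=m_{t_3}\le\varphi_{t_2+\varepsilon}$, so
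\[
\int\cosh(\eta x)\,c(x)\,dx\le e^{(t_2+\varepsilon-b)\eta^2/2}=e^{(w+a+\varepsilon)\eta^2/2}.
\]
At $z_n=2\pi in/q$, equation \eqref{E:bezout} gives $|e^{-q'z_n}-1|\,|F(z_n)|=|e^{-\varepsilon z_n}-1|$. Consequently,
\begin{equation}\label{E:nec}
\limsup_{n\to\infty}\frac qn\log\frac{\|n\varepsilon/q\|}{\|nq'/q\|}\le\pi\sqrt{(w+q+|\varepsilon|)^2-q^2}.
\end{equation}
The right side tends to $\Lambda_*$ as $\varepsilon\to0$.

Suppose that $\Lambda_*<\lambda_1<\lambda_2<\Lambda$. Choose a bounded neighborhood $J$ of $t_2$ on which the right side of \eqref{E:nec} is less than $\lambda_1$. Choose integers $\nu_j\to\infty$ with $\|\nu_jq'/q\|\le e^{-\lambda_2\nu_j/q}$. Every $t_2+\varepsilon\in V\cap J$ then satisfies
\[
\|\nu_j\varepsilon/q\|\le e^{-(\lambda_2-\lambda_1)\nu_j/q}\quad\text{for all large }j.
\]
For each $j$, this inequality confines $\varepsilon$ to $O(\nu_j)$ intervals of length exponentially small in $\nu_j$. The set where it holds for all $j\geq j_0$ therefore has Hausdorff dimension zero. A countable union over $j_0$ proves (ii).
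\end{proof}

\section{Application to Implied Volatility Outlooks}\label{S:app}

\subsection{Model-free pricing of claims on variance}

As in \cite{BM}, let a price process $X$ be a continuous martingale on $[0,1]$, normalized by $X_0=0$, with $\langle X\rangle_1\in S$. By the Dambis--Dubins--Schwarz theorem and Lemma~\ref{L:flow}, the possible laws of $(\langle X\rangle_1,X_1)$ are those of $(\tau,W_\tau)$ with $\tau\in\cT(S)$. Call prices at all strikes determine the law of $X_1$. The revealed functions are therefore exactly the claims $g(\langle X\rangle_1)$ whose prices are always fixed by the calls and the list of scenarios.

This can be expressed through the value of distribution-constrained stopping. For a probability $\mu$ on $S$, put
\[
\overline U(f,\mu):=\sup_{\tau\sim\mu}\E[f(W_\tau)],\qquad \underline U(f,\mu):=\inf_{\tau\sim\mu}\E[f(W_\tau)].
\]

\begin{prop}
A function $g$ is revealed if and only if, for each $\varepsilon>0$, there is a bounded Lipschitz $f$ such that, for every probability $\mu$ on $S$,
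\[
\int g\,d\mu-\varepsilon\le\underline U(f,\mu)\le\overline U(f,\mu)\le\int g\,d\mu+\varepsilon.
\]
\end{prop}

\begin{proof}
Sufficiency is immediate. By Lemma~\ref{L:flow}, the set $\mathcal K$ of families of stopping densities is convex, closed and dominated in $L^1(\mathbb R)^S$. So $\mathcal K$ and $\mathcal K-\mathcal K$ are weakly compact. For $m\in\mathcal K-\mathcal K$ and bounded Lipschitz $f$, set
\[
\Psi(m,f):=\sum_t\int\big(g(t)-f(x)\big)m_t(x)\,dx.
\]
This is affine and continuous in each variable, so Sion's minimax theorem \cite{Sion} gives $\inf_f\sup_m\Psi=\sup_m\inf_f\Psi$. The inner infimum on the right is $-\infty$ unless $\sum m_t=0$. In that case it is zero, because $g$ is revealed. Hence some $f$ makes the oscillation of $\E[g(\tau)-f(W_\tau)]$ over $\cT(S)$ at most $\varepsilon$. Adding a constant to $f$ completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{T:ident}(i) also holds for $W_t+\theta t$. Taking $\theta=-1/2$ covers the realized variance of the logarithm of a positive price. Indeed, with the shifted kernels $\varphi_s(\cdot-\theta s)$, inequality \eqref{E:dom} holds up to a constant. Lemmas~\ref{L:flow} and~\ref{L:null} and the perturbations built from $\cL$-solutions then carry over. In the other direction, take a null perturbation for these kernels. Put $n_t:=e^{-\theta x}m_t$, and let $M_t$ be the integral from $-\infty$ of its odd part. Then $F_t(z):=(\widehat n_t-\theta\widehat M_t)(z-\theta^2/2)$ is an $\cH$-solution with $F_t(0)=\int m_t$.
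\end{remark}

\subsection{Examples}

If $t_{k+1}\geq2t_k$ for all $k$, every step is a deletion and $S$ is identifying, however large $r$ is. This includes the sets $\{10,20\}$ and $\{10,20,100\}$ used numerically in \cite{BM}. On these sets, option prices determine the outlook. Moreover, no outlook with more than one atom is compatible with a flat Bachelier smile.

The set $\{10,20,31\}$ has $w=-1$ and $h=1$, so it is identifying. The set $\{10,19,31\}$ has $w=-2$ and $h=3$, so it is not. Its run is
\[
\{10,19,31\}\to\{7,10,19\}\to\{1,7,10\}\to\{1,4,7\}\to\{1,4\},
\]
and the last step is a collision.

Identification cannot be tested on triples. By Corollary~\ref{C:three}, every three-point subset of $\{2,6,20,35\}$ is identifying. However, the run
\[
\{2,6,20,35\}\to\{2,5,6,20\}\to\{2,5,6\}
\]
ends with three points, and $g(5)=2g(20)-g(35)$. A claim $g$ is therefore revealed exactly when
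\[
g(2)+3g(6)-8g(20)+4g(35)=0.
\]

\appendix

\section{Proof of Lemma~\ref{L:hardy}}\label{A:hardy}

The first assertion is a form of Hardy's argument. It rests on the fact that $|z|-|\Re z|$ vanishes to second order in the angle at the real axis.

\begin{proof}
\textit{Step 1:} Let $F\in\cH_0$, with constants $A,C$, and let $\varepsilon>0$. Choose $\delta\in(0,\pi/2)$ such that $A(1-\cos\vartheta)\le\varepsilon\sin\vartheta$ on $[0,\delta]$. Then $|e^{i\varepsilon z}F(z)|\le C$ for $\arg z\in[0,\delta]\cup[\pi-\delta,\pi]$. The sector between these has opening less than $\pi$, and $F$ has exponential type. The Phragm\'en--Lindel\"of principle gives the same bound there. Letting $\varepsilon\to0$, we find that $|F|\le C$ on the upper half-plane, and similarly on the lower one. So $F$ is constant, and its limit along the positive axis is zero.

\medskip\textit{Step 2:} For the second assertion we may assume $t\geq d$. When $|\Re z|\geq1$,
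\[
|1-e^{-dz}|\geq(1-e^{-d})\,e^{d(\Re z)^-}.
\]
This gives the required bound on $F$ in that region, and the required limit. On the lines $\Im z\in(2\Z+1)\pi/d$ we have $|1-e^{-dz}|\geq1$. These lines cut the strip $|\Re z|\le1$ into congruent rectangles. On each rectangle, the weights defining $\cH_t$ and $\cH_{t-d}$ are comparable and vary by a bounded factor, uniformly over the rectangles. The maximum principle gives the bound on the strip.
\end{proof}

\section{Proof of Lemma~\ref{L:obstruct}}\label{A:obstruct}

We form a Fourier series from the values $F(z_n)$. If they grow too quickly, an irrational rotation makes its line of convergence a natural boundary. The growth bound on $F$, however, lets us continue it through the gaps in a row of discs.

\begin{proof}
\textit{Step 1:} Denote the limit superior by $2\pi y$. The growth bound gives $y\le t/2$. Suppose that $y>\frac12\sqrt{t^2-q^2}$. The function
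\[
\Phi(s):=\sum_{n\geq1}F(z_n)e^{z_ns},\qquad\Im s>y,
\]
is a power series in $e^{2\pi is/q}$ with radius of convergence $e^{-2\pi y/q}$. It therefore has a singular point on the line $\Im s=y$. It has period $q$. By hypothesis, $\Phi(s-q')-\Phi(s)$ has bounded coefficients and so extends holomorphically to $\Im s>0$. The singular points on the line thus form a nonempty closed set which is invariant under $q\Z+q'\Z$. Hence every point of the line is singular.

\medskip\textit{Step 2:} Choose $R$ with $t/2<R<\sqrt{y^2+q^2/4}$. The function $e^{tz/2}F(z)$ has exponential type at most $t/2$. Its Borel transform \cite[Chapter 5]{Boas} gives a representation
\[
F(z)=\oint_{|\zeta-t/2|=R}e^{-\zeta z}B(\zeta)\,d\zeta,
\]
with $B$ continuous on the circle. For $\Im s>R$, summing a geometric series yields
\[
\Phi(s)=\oint_{|\zeta-t/2|=R}\frac{B(\zeta)}{e^{2\pi i(\zeta-s)/q}-1}\,d\zeta.
\]
The right side is holomorphic outside the closed discs of radius $R$ centered on $t/2+q\Z$. The ray $\{(t+q)/2+iy' : y'\geq y\}$ is at positive distance from all these discs. So $\Phi$ continues holomorphically down the ray and through its endpoint, which contradicts Step 1.
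\end{proof}

\section{Proof of Lemma~\ref{L:construct}}\label{A:construct}

Write $\sigma_s:=\varphi_{s+\varepsilon}-\varphi_s$. We first solve $L(m,c)=\sigma_w$ by a Fourier expansion along horizontal segments in complex time. The height of the segments supplies the factor $e^{-\lambda|n|/b}$ which offsets the small divisors. We then move the right side from $\sigma_w$ to $\sigma_{t_2}$, and add a positive solution of $L=0$ to meet the constraints. Throughout, $|\varepsilon|$ is small, and $C$ does not depend on $\varepsilon$, $n$, $x$ or the parameter $\delta$ of Step 4.

\begin{proof}
\textit{Step 1:} For $\Re s>0$, the kernel $\varphi_s(x)=(2\pi s)^{-1/2}e^{-x^2/2s}$ is holomorphic in $s$. It satisfies $P_d\varphi_s=\varphi_{s+d}$ and $\widehat\varphi_s=e^{-sz}$. On compact subsets of the disc
\[
D_t:=\{|s-t/2|<t/2\}=\{\Re(1/s)>1/t\},
\]
we have $|\varphi_s|+|\partial_s\varphi_s|\le C\varphi_t$.

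Put $y:=\lambda/2\pi$ and $\zeta_\pm:=w/2\pm iy$. For $q\in\{a,b\}$, the inequality $\lambda<\Lambda_*$ gives $q^2+4y^2<(w+q)^2$. Hence the segments $[\zeta_\pm,\zeta_\pm+q]$ lie in $D_{w+q}$. Choose $s_0\in((w-b)^+,w)$, and let $\Gamma$ be the polygonal path from $\zeta_-$ through $s_0$ to $\zeta_+$. Both discs $D_{w+q}$ contain $w$ and, by convexity, $\Gamma$. By compactness there is $w'\in(0,w)$ such that all these inclusions hold with $D_{w'+q}$ in place of $D_{w+q}$.

Fix $w''\in(w',w)$ and set
\[
m^0:=\int_{w''}^{w''+b}\varphi_s\,ds,\qquad c^0:=\int_{w''}^{w''+a}\varphi_s\,ds.
\]
Then $L(m^0,c^0)=0$, and \eqref{E:dom} gives
\begin{equation}\label{E:base}
C^{-1}\varphi_{w'+b}\le m^0\le C\varphi_{w''+b},\qquad C^{-1}\varphi_{w'+a}\le c^0\le C\varphi_{w''+a}.
\end{equation}

\medskip\textit{Step 2:} For $n\neq0$, let $z_n:=2\pi in/b$, and let $\zeta_n$ be $\zeta_+$ or $\zeta_-$ according to the sign of $n$. Define the even functions
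\[
A_n:=\frac1b\int_{\zeta_n}^{\zeta_n+b}e^{z_ns}\varphi_s\,ds,\qquad
B_n:=\frac1b\int_{\zeta_n}^{\zeta_n+a}e^{z_n(s-a)}\varphi_s\,ds.
\]
By Step 1,
\begin{equation}\label{E:modes}
|A_n|\le Ce^{-\lambda|n|/b}m^0,\qquad |B_n|\le Ce^{-\lambda|n|/b}c^0.
\end{equation}
Their transforms are
\[
\widehat A_n=\frac{e^{(z_n-z)\zeta_n}}{b(z_n-z)}\,(e^{-bz}-1),\qquad
\widehat B_n=\frac{e^{(z_n-z)\zeta_n}}{b(z_n-z)}\,(e^{-az}-e^{-az_n}).
\]
It follows that
\begin{equation}\label{E:eigen}
L(A_n,B_n)=(1-e^{-az_n})A_n.
\end{equation}

\medskip\textit{Step 3:} We expand $\sigma_w$ in the $A_n$. Put $\gamma_n:=e^{-(w+\varepsilon)z_n}-e^{-wz_n}$ and
\[
K(s):=\frac1b\left(\frac1{e^{2\pi i(w+\varepsilon-s)/b}-1}-\frac1{e^{2\pi i(w-s)/b}-1}\right),\qquad
\rho:=\int_\Gamma K(s)\varphi_s\,ds.
\]
The function $K$ has period $b$. It equals $b^{-1}\sum_{n\geq1}\gamma_ne^{z_ns}$ in the upper half-plane and $-b^{-1}\sum_{n\le-1}\gamma_ne^{z_ns}$ in the lower one.

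Consider the region bounded by $\Gamma$, $\Gamma+b$ and the segments $[\zeta_\pm,\zeta_\pm+b]$. It lies in $\Re s>0$ and meets the real axis in $(s_0,s_0+b)$. For small $\varepsilon\ne0$, the only poles of $K$ there are $w+\varepsilon$ and $w$, with residues $-1/2\pi i$ and $1/2\pi i$. The counterclockwise integral of $K(s)\varphi_s$ around the boundary is thus $-\sigma_w$. The horizontal sides contribute $-\sum\gamma_nA_n$, and the other two sides contribute $(P_b-I)\rho$. Therefore
\begin{equation}\label{E:expand}
\sum_{n\neq0}\gamma_nA_n=\sigma_w+(P_b-I)\rho.
\end{equation}
Since $\Gamma$ avoids $w+b\Z$, we have $|K|\le C|\varepsilon|$ on $\Gamma$, and so $|\rho|\le C|\varepsilon|c^0$. Define
\[
m^1:=\Re\sum_{n\neq0}\frac{\gamma_nA_n}{1-e^{-az_n}},\qquad
c^1:=\Re\Big(\sum_{n\neq0}\frac{\gamma_nB_n}{1-e^{-az_n}}-\rho\Big).
\]
The coefficients have modulus $|\sin(\pi n\varepsilon/b)|/|\sin(\pi na/b)|$. When $N:=N(\varepsilon)$ is finite, \eqref{E:modes}--\eqref{E:expand} give
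\[
L(m^1,c^1)=\sigma_w,\qquad |m^1|\le CNm^0,\qquad |c^1|\le CNc^0.
\]

\medskip\textit{Step 4:} For $\delta>0$, set
\[
(m,c):=\delta(m^0,c^0)+(m^1,c^1)+
\begin{cases}(-\sigma_w,\ \sigma_{w+a})&\text{if }\varepsilon\geq0,\\ (-\sigma_{t_1},\ \sigma_w)&\text{if }\varepsilon<0.\end{cases}
\]
Recall that $t_1=w+b$ and $t_2=w+a+b$. In both cases $L$ maps the last pair to $\sigma_{t_2}-\sigma_w$, so \eqref{E:L} holds. It remains to check \eqref{E:pos}.

Because $w<w'+\min(a,b)$, we have $|\sigma_w|\le C|\varepsilon|\min(m^0,c^0)$. Also, $\partial_s\varphi_s(x)\geq0$ for $x^2\geq s$, while $m^0$ and $c^0$ are bounded below on compact sets. Hence
\[
\operatorname{sign}(\varepsilon)\,\sigma_s\geq-C|\varepsilon|\min(m^0,c^0),\qquad s\in\{w+a,\ t_1\}.
\]
These estimates give
\[
m\geq(\delta-CN)m^0,\qquad c\geq(\delta-CN)c^0.
\]

For the upper bounds, put $\varepsilon_0:=\min(\varepsilon,0)$ and assume $|\varepsilon|\le\min(w-w'',b/2)$. By \eqref{E:base} and \eqref{E:dom}, $m^0\le C\varphi_{t_1+\varepsilon_0}$ and $c^0\le C\varphi_{t_2+\varepsilon_0}$. If $\varepsilon\geq0$, then $|\sigma_{w+a}|\le C\varepsilon\varphi_{t_2}$, since $w+a+\varepsilon\le t_2-b/2$. If $\varepsilon<0$, we use $\varphi_{t_1}+\sigma_{t_1}=\varphi_{t_1+\varepsilon}$. In either case,
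\[
\varphi_{t_1}-m\geq\big(1-C(\delta+N)\big)\varphi_{t_1+\varepsilon_0},\qquad c\le C(\delta+N)\varphi_{t_2+\varepsilon_0}.
\]
Choose first $\delta$ and then $N_0$ so small that $C(\delta+N_0)\le1/2$ and $CN_0\le\delta$, and that $|\varepsilon|\le N_0$ meets the smallness requirements above. For $N\le N_0$ we obtain $0\le m\le\varphi_{t_1}$ and
\[
0\le c\le\tfrac12\varphi_{t_2+\varepsilon_0}\le P_a(\varphi_{t_1}-m),
\]
which is \eqref{E:pos}.
\end{proof}

\end{document}
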